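# Stochastic Neural Networks with Gated Activations Cancel Their Own Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide dropout network can suppress its noise by averaging many copies of each unit. This work asks whether an optimized network can do better than averaging. For $L$ noisy hidden layers, parameter norm $R$ and unlimited width, we determine, up to constant factors, the smallest predictive variance with which a nonlinear training set can be fitted. For tanh, ELU and Snake it is $R^{-2L}$, and averaging attains it. For Swish and GELU it is $R^{-L(L+1)}$ times an explicit power of $\log R$, because each layer can measure and subtract the noise of the previous one. Activations with polynomial tails realize every exponent in between. We deduce the exact order of the variance at the global minimum with weight decay, and we prove that every sufficiently wide optimized Swish or GELU network removes its noise layer by layer.

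## 1 Introduction

Noise is injected into hidden layers both to regularize a network [1] and to estimate its uncertainty [2]. For either purpose, one needs to know how much of the noise reaches the output after training. Ziyin et al. [3] proved that, at a global minimum of the squared loss, the variance on the training set vanishes as the width grows. Their proof copies each unit and averages the copies. Its conclusion is the same for all the activations they list: ReLU, tanh, Swish and Snake.

That proof shows that averaging is available to the network. It leaves open whether an optimized network has anything better to do. Counting units does not settle the question, since a noisy last layer of width $d$ leaves a variance of order at least $1/d$. Differences between strategies appear once the weights have a cost, as they do under weight decay.

In this work, we show that the answer is decided by the negative tail of the activation. Multiplicative noise does not affect a unit whose output is zero. If the activation decays to zero, a group of units can stay almost silent on most inputs and output only the *error* of the previous layer on the others. Its own noise is then proportional to that error, so the gains of successive layers multiply. If the activation does not decay, we prove that no choice of weights improves on the rate of averaging. Table 1 summarizes the rates.

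| Activation | Least variance at norm $R$ | Weight decay $\lambda$, $L=2$ | Weight decay $\lambda$, $L=3$ |
|---|---|---|---|
| tanh, ELU, Snake | $R^{-2L}$ | $\lambda^{2/3}$ | $\lambda^{3/4}$ |
| Swish, Mish | $R^{-L(L+1)}(\log R)^{2L-2}$ | $\lambda^{3/4}\log^{1/2}\frac1\lambda$ | $\lambda^{6/7}\log^{4/7}\frac1\lambda$ |
| GELU | $R^{-L(L+1)}(\log R)^{L-1}$ | $\lambda^{3/4}\log^{1/4}\frac1\lambda$ | $\lambda^{6/7}\log^{2/7}\frac1\lambda$ |

*Table 1: Training-set variance at infinite width with $L$ hidden layers. Each entry is both an upper and a lower bound, up to constants.*

## 2 Related Works

The closest work is [3]. Its theorems do not penalize the weights, and it examines weight decay only through experiments with ReLU networks. The explicit dropout regularizer is known for linear and shallow models [4, 5]. For deep linear networks with a weight penalty, the noise contributes a factor that tends to one as the width grows [6]. Manita et al. [7] prove universal approximation for dropout networks. Yao [8] gives nearly matching size bounds for ReLU networks with edge dropout and unrestricted weights. His lower bound perturbs the retention probability in the last layer, and his construction uses the fact that small terms need fewer copies. Our lower bound involves all layers and does not weaken with size. Our small terms are realizations of the noise, whereas his are terms in an expansion of the target.

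In analog hardware, independent unit noise is commonly reduced by pooling copies [9]. Restoring a signal between noisy stages goes back to von Neumann [10], and fault-tolerant neural networks are built in [11]. The idea of repeatedly transmitting the remaining error, so that gains multiply, is that of Schalkwijk and Kailath [12]. The last step of our lower bound is the covariance inequality behind the Cramér–Rao and Chapman–Robbins bounds [13], and one lemma uses the resampling device familiar from the Efron–Stein inequality. We know of no earlier determination of the trade-off between norm and variance for deep nonlinear networks.

## 3 Main Result

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The $j$-th row and column of a matrix $W$ are $W_{j:}$ and $W_{:j}$.

### 3.1 Problem Setting

**Definition 1** (Stochastic network). For an input $u^0=x$ with $|x|\le1$ and for $\ell=1,\dots,L$, let
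$$z^\ell=W^\ell u^{\ell-1}+b^\ell\in\mathbb R^d,\qquad h^\ell=\sigma(z^\ell),\qquad u^\ell=\epsilon^\ell\odot h^\ell .$$
The output is $f_w(x)=W^{L+1}u^L+b^{L+1}\in\mathbb R$. We write $\|w\|^2$ for the sum of squares of all weights and biases.

**Assumption 1** (Noise). The $\epsilon^\ell_j$ are i.i.d. and bounded, with mean $1$ and variance $\kappa>0$.

Dropout with keep probability $p\in(0,1)$ satisfies this with $\kappa=(1-p)/p$.

**Assumption 2** (Nonlinear data). The training inputs $x_1,\dots,x_N$ are distinct, and
$$D^2:=\min_{g\text{ affine}}\frac1N\sum_i(g(x_i)-y_i)^2>0.$$

We measure the fit and the variance by
$$\mathrm{MSE}(w)=\frac1N\sum_i\mathbb E(f_w(x_i)-y_i)^2,\qquad V(w)=\frac1N\sum_i\mathrm{Var}\,f_w(x_i)\le \mathrm{MSE}(w).$$

**Assumption 3** (Activation). The function $\sigma$ is nonlinear and $C^1$ with bounded derivative, and its restrictions to $[-1,0]$ and $[0,1]$ are $C^\infty$. It vanishes exactly at $0$, with $\tau:=\sigma'(0)\ne0$, and $\liminf_{s\to+\infty}|\sigma(s)|>0$. As $s\to+\infty$, one of the following holds.

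- **Type 0:** $\liminf|\sigma(-s)|>0$. We set $\rho=0$.
- **Type P:** $\sigma(-s)$ has an asymptotic expansion $\sum_{i\ge0}\beta_is^{-\gamma-i}$ with $\gamma>0$ and $\beta_0\neq0$. We set $\rho=\gamma/(1+\gamma)$.
- **Type E:** $e^{-Cs^\nu}\le|\sigma(-s)|\le e^{-cs^\nu}$ for some $c,C,\nu>0$. We set $\rho=1$.

Tanh, ELU and Snake ($s+\sin^2s$) have type 0. Swish and Mish have type E with $\nu=1$, and GELU has type E with $\nu=2$. The function equal to $s$ for $s\ge0$ and to $s(1+s^2)^{-(1+\gamma)/2}$ for $s<0$ has type P.

**Definition 2** (Precision scale). For $\ell\ge1$, let
$$a_\ell=\sum_{k=1}^\ell k\,\rho^{\ell-k},\qquad A_\ell(R)=\begin{cases}R^{a_\ell}&\text{for types 0 and P},\\ R^{a_\ell}(\log R)^{-(\ell-1)/\nu}&\text{for type E}.\end{cases}$$

As $\rho$ goes from $0$ to $1$, the exponent $a_L$ goes continuously from $L$ to $L(L+1)/2$.

**Constants.** The positive constants $c,C,R_0,d_0,\lambda_0$, and those implicit in $\asymp$, may depend on $\sigma$, $L$, the noise law and the training set. They never depend on $d$, $R$, $\lambda$ or $w$.

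### 3.2 Variance under a Norm Budget

The first result says that a network pays for nonlinearity with variance. It holds for all weights and at all inputs, including those outside the training set.

**Theorem 1.** *Under Assumptions 1 and 3, let $R\ge R_0$ and let the parameters of the hidden layers have norm at most $R$. The width and the output layer are arbitrary. Then there is an affine function $\bar f$ such that*
$$\mathrm{Var}\,f_w(x)\ \ge\ c\,\frac{\big(\mathbb E f_w(x)-\bar f(x)\big)^2}{A_L(R)^2}\qquad\text{for all }|x|\le1 .$$

*Proof Sketch.* We build a signed reweighting $\phi$ of the noise under which the mean of every layer equals its value in a fixed affine network. Then $\bar f-\mathbb Ef=\mathrm{Cov}(\phi,f)$, so it suffices to show $\|\phi\|_2\le CA_L$. Tracking only $\|\phi\|_2$ would not distinguish the three types. We also track how $\phi$ acts on Lipschitz functions of the next layer. The full proof is in Appendix A.2. $\square$

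This inequality is sharp on every nonlinear training set.

**Theorem 2.** *Under Assumptions 1–3, let $R\ge R_0$ and $d\ge d_0$.*

1. *If $\|w\|\le R$ and $\mathrm{MSE}(w)\le D^2/4$, then $V(w)\ge c\,\big(d^{-1}+A_L(R)^{-2}\big)$.*
2. *There is $w$ with $\|w\|\le R$ and $\mathrm{MSE}(w)\le C\,\big(d^{-1}+A_L(R)^{-2}\big)$.*

*Proof Sketch.* The first part follows from Theorem 1 and the noise of the last layer. For the second, a norm of order $R$ can drive about $R^{2\ell}$ units of layer $\ell$ into their nonlinear range. Averaging passes the input linearly to the last layer and uses $R^{2L}$ copies there. Cancellation computes the label in the first layer, with variance $R^{-2}$. Each later layer passes the estimate on linearly and uses its nonlinear units to subtract the error. For type E, layer $\ell$ divides the variance by $R^{2\ell}$, up to logarithms. The full proof is in Appendix A.3. $\square$

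**Remark.** For $L\ge2$ and unlimited width, the averaging rate $R^{-2L}$ is therefore optimal exactly for type 0. ELU and Swish have similar graphs, but their exponents grow linearly and quadratically with depth, respectively.

### 3.3 Application to Weight Decay

Let $J(w)=\mathrm{MSE}(w)+\lambda\|w\|^2$. We call $w$ *optimized* if $J(w)\le2\inf J$, which includes every global minimum. For small $\lambda>0$, let $R_\lambda$ be the large solution of $\lambda R^2A_L(R)^2=1$, and put
$$V_\lambda:=\lambda R_\lambda^2=A_L(R_\lambda)^{-2}\asymp\begin{cases}\lambda^{\frac{a_L}{a_L+1}}&\text{for types 0 and P},\\[2pt] \lambda^{\frac{a_L}{a_L+1}}\big(\log\frac1\lambda\big)^{\frac{2(L-1)}{\nu(a_L+1)}}&\text{for type E}.\end{cases}$$

**Theorem 3.** *Under Assumptions 1–3, for $0<\lambda\le\lambda_0$ and $d\ge d_0$, every optimized network satisfies*
$$V(w)\asymp \frac1d+V_\lambda .$$

The proof is in Appendix A.4. Widening the network thus improves the order of the variance until $d\asymp1/V_\lambda$, and no further.

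**Remark.** ReLU is excluded by Assumption 3 and behaves differently. In a fixed interpolating ReLU network, replace each unit by $n\asymp d$ copies with pre-activations scaled by $n^{-1/2}$. By homogeneity, this preserves the norm and gives an MSE of $O(1/n)$. Optimized ReLU networks therefore have $V\le C(d^{-1}+\lambda)$, and $\lambda=o(V_\lambda)$. This is consistent with the weight-decay experiments of [3].

### 3.4 Structure of the Optimized Network

Theorem 2 exhibits one network that removes its noise in stages. For type E, every wide optimized network does so. Define the effective number of nonlinear units in layer $\ell$ by
$$n_\ell=\sum_j\min\big(1,\|z^\ell_j\|_\infty^2\big),$$
where the supremum is over training inputs and noise. The *best probe* of layer $\ell$ is the affine function of $u^\ell$ with the least MSE on the training set. Call this MSE $E_\ell$, so that $E_0=D^2$.

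**Theorem 4.** *Under Assumptions 1–3, every network satisfies $E_{\ell-1}\le(1+Cn_\ell)E_\ell$ for $1\le\ell\le L$. If $\sigma$ has type E, $d\ge1/V_\lambda$ and $w$ is optimized, then as $\lambda\to0$,*
$$n_\ell=R_\lambda^{2\ell+o(1)},\qquad E_\ell=R_\lambda^{-\ell(\ell+1)+o(1)}\qquad(1\le\ell\le L).$$
*The training-set variance of the best probe of layer $\ell$ is also $R_\lambda^{-\ell(\ell+1)+o(1)}$.*

The proof is in Appendix A.5.

**Remark.** The first layer already predicts the labels with vanishing error. Each later layer then reduces the variance by essentially the largest factor that its nonlinear units allow. The output variance is $(n_1n_2\cdots n_L)^{-1+o(1)}$, while averaging that many independent copies would give only $(n_1+\dots+n_L)^{-1}$.

## 4 Discussion

We have determined how nearly deterministic a stochastic network can become at a given cost in weights. Activations with a decaying tail let an optimized network correct its own noise, and activations without one cannot beat the rate of averaging. In particular, the order of the Monte Carlo dropout variance on the training set is fixed by the width, depth, weight decay and activation. The labels affect only the constant.

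The results have three limitations. They are asymptotic for a fixed training set and depth, and we have not optimized the constants. The cancelling construction uses finitely many distinct labels, so the sharpness of Theorem 1 for types P and E on a continuous data distribution remains open. Finally, Theorems 3 and 4 concern near-minimizers of the loss, and we do not show that gradient descent finds them.

## Appendix A: Proofs

### A.1 Scales

Throughout, $R$ is large and $A_\ell=A_\ell(R)$. Put $A_0=m_1=1$. For $\ell\ge2$, put $m_\ell=A_{\ell-1}^{1-\rho}$ for types 0 and P, and $m_\ell=(\log R)^{1/\nu}$ for type E. Let $\theta_\ell=m_\ell/A_{\ell-1}$.

With $a_0=0$ we have $a_\ell=\ell+\rho a_{\ell-1}$, so $a_\ell-a_{\ell-1}\ge1$ by induction. It follows that
$$A_\ell=R^\ell/\theta_\ell,\qquad \theta_\ell\le1,\qquad 1\le m_\ell\le R^{\ell-1},\qquad A_{\ell-1}\le A_\ell. \tag{1}$$
For type 0, $\theta_\ell=1$. For $\ell\ge2$,
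$$\theta_\ell=m_\ell^{-\gamma}\le R^{-\rho}\quad\text{(type P)},\qquad \theta_\ell\le (\log R)^{1/\nu}/R\quad\text{(type E)}. \tag{2}$$
Also, $A_\ell$ is eventually increasing, and $A_\ell(KR)\asymp A_\ell(R)$ for each fixed $K>0$.

Assumption 3 gives $|\sigma(s)|\le C|s|$ and $|\sigma'(s)-\tau|\le C\min(1,|s|)$. Moreover, there is a constant $c_0\in(0,1]$ such that
$$|\sigma(s)|\ge c\,\theta_\ell\min(1,|s|)\qquad\text{for }|s|\le c_0m_\ell. \tag{3}$$
To see this, fix a large $s_1>1$. On $[-s_1,\infty)$ we have $|\sigma(s)|\ge c\min(1,|s|)$, which settles $\ell=1$. For $\ell\ge2$ and $-c_0m_\ell\le s\le-s_1$, the value $|\sigma(s)|$ is at least $c$ for type 0, and at least $cm_\ell^{-\gamma}$ for type P. For type E it is at least $R^{-Cc_0^\nu}\ge R^{-1/2}$ if $c_0$ is small. Now (3) follows from (2).

### A.2 Proof of Theorem 1

**The affine network.** For all inputs and all noise values, $|u^\ell|\le CR^\ell$. Write $w^\ell_j=(W^\ell_{j:},b^\ell_j)$ and $M^\ell_j=C_1R^{\ell-1}|w^\ell_j|$, with $C_1$ a large constant. Then, for all inputs and noise values,
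$$|z^\ell_j|\le M^\ell_j,\qquad \sum_j(M^\ell_j)^2\le CR^{2\ell}. \tag{4}$$
Call a unit *light* if $M^\ell_j\le c_0m_\ell$, and *heavy* otherwise. This does not depend on $x$.

Keep the weights, remove the noise, and replace $\sigma$ by $s\mapsto\tau s$ at light units and by $0$ at heavy units. Denote the resulting quantities by $\bar z^\ell$, $\bar u^\ell$ and $\bar f$. They are affine in $x$.

**The reweighting.** Fix $x$. We construct bounded random variables $t^\ell_j$, depending only on $\epsilon^1,\dots,\epsilon^{\ell-1}$, and set
$$\phi_0=1,\qquad\phi_\ell=\phi_{\ell-1}+\frac1\kappa\sum_jt^\ell_j(\epsilon^\ell_j-1).$$
Then $\mathbb E\phi_\ell=1$. We arrange, by induction on $\ell$, that
$$\mathbb E[\phi_\ell u^\ell]=\bar u^\ell,\qquad \|\phi_\ell\|_2\le CA_\ell,\qquad \sum_j\|t^\ell_jh^\ell_j\|_2^2\le CR^{2\ell}. \tag{5}$$
For $\ell=0$, the first two statements are trivial and the third is empty. Suppose (5) holds for all layers before $\ell$.

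**Lemma 1.** *Let $z=z^\ell_i$ and $M=M^\ell_i$. Let $F$ and $\omega\ge0$ be continuous on $[-M,M]$, with $F(0)=\omega(0)=0$ and*
$$|F(s)-F(s')|\le|s-s'|\,\big(\omega(s)+\omega(s')\big).$$
*Then $|\mathbb E[\phi_{\ell-1}F(z)]|\le CM\|\omega(z)\|_2$.*

*Proof.* Taking $s'=0$ gives $|\mathbb EF(z)|\le M\|\omega(z)\|_2$, which handles the constant term of $\phi_{\ell-1}$.

Fix a unit $j$ in a layer $k<\ell$. Replace $\epsilon=\epsilon^k_j$ by an independent copy $\epsilon'$, and let $z'$ be the new value of $z$. This changes neither $t^k_j$ nor $h^k_j$. By symmetry between $\epsilon$ and $\epsilon'$,
$$\mathbb E\big[t^k_j(\epsilon-1)F(z)\big]=\tfrac12\,\mathbb E\big[t^k_j(\epsilon-\epsilon')(F(z)-F(z'))\big]. \tag{6}$$
Since $\sigma$ is Lipschitz and the noise is bounded, $|z-z'|\le C|h^k_j|S^k_j$, where
$$S^{\ell-1}_j=|W^\ell_{ij}|,\qquad S^k_j=|w^\ell_i|\,R^{\ell-k-2}\,|W^{k+1}_{:j}|\quad(k\le\ell-2).$$
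In both cases $\big(\sum_j(S^k_j)^2\big)^{1/2}\le|w^\ell_i|R^{\ell-1-k}$.

The variables $z$ and $z'$ have the same law, so (6) is at most $CS^k_j\|t^k_jh^k_j\|_2\|\omega(z)\|_2$ in absolute value. By Cauchy–Schwarz and (5), the sum over $j$ is at most
$$C|w^\ell_i|R^{\ell-1-k}R^k\|\omega(z)\|_2\le CM\|\omega(z)\|_2 .$$
Summing over $k$ finishes the proof. $\square$

**The defect of one unit.** We now drop the superscript $\ell$ and write $\theta=\theta_\ell$. Define
$$g(s)=\min\big(1,|\sigma(s)|/\theta\big),\qquad \zeta_j=\bar u_j-\mathbb E[\phi_{\ell-1}h_j].$$
We claim that
$$|\zeta_j|\le CM_j\|g(z_j)\|_2. \tag{7}$$

Suppose first that $j$ is light. By (5), $\mathbb E[\phi_{\ell-1}z_j]=\bar z_j$, so $\zeta_j=\mathbb E[\phi_{\ell-1}F(z_j)]$ with $F(s)=\tau s-\sigma(s)$. Since $|F'(s)|\le C\min(1,|s|)$, Lemma 1 applies with $\omega(s)=C\min(1,|s|)$. By (3), $\omega\le Cg$ on $[-M_j,M_j]$. This gives (7).

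Suppose next that $j$ is heavy, so that $\zeta_j=-\mathbb E[\phi_{\ell-1}\sigma(z_j)]$. Write $\sigma=F_0+F$, where $F_0$ is $\sigma$ clipped to $[-\theta,\theta]$. Then $|F_0|=\theta g$, and
$$|\mathbb E[\phi_{\ell-1}F_0(z_j)]|\le CA_{\ell-1}\theta\|g(z_j)\|_2=Cm_\ell\|g(z_j)\|_2\le CM_j\|g(z_j)\|_2 .$$
The function $F$ is Lipschitz with the constant of $\sigma$, and it vanishes wherever $g<1$. Hence Lemma 1 applies to it with $\omega=Cg$. This gives (7) again.

**Correcting the defects.** Set
$$t_j=\frac{\zeta_j\,g(z_j)^2}{h_j\,\|g(z_j)\|_2^2},$$
with $t_j=0$ wherever the denominator vanishes. Then $\mathbb E[t_jh_j]=\zeta_j$. This remains true when $\|g(z_j)\|_2=0$, by (7). From $g\le1$, $g(z_j)\le|h_j|/\theta$ and (7), we obtain
$$\|t_jh_j\|_2\le CM_j,\qquad\|t_j\|_2\le CM_j/\theta .$$
Together with (4), the first bound gives the third statement of (5). The coordinates of $\epsilon^\ell$ are independent of each other and of the earlier layers. Hence
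$$\mathbb E[\phi_\ell u_j]=\mathbb E[\phi_{\ell-1}h_j]+\mathbb E[t_jh_j]=\bar u_j,$$
and, by (1) and (4),
$$\|\phi_\ell\|_2^2=\|\phi_{\ell-1}\|_2^2+\frac1\kappa\sum_j\|t_j\|_2^2\le CA_{\ell-1}^2+\frac{CR^{2\ell}}{\theta^2}\le CA_\ell^2 .$$
This completes the induction.

**Conclusion.** The output is affine in $u^L$, so $\mathbb E[\phi_Lf]=\bar f(x)$. Therefore
$$|\bar f(x)-\mathbb Ef|=|\mathbb E[\phi_L(f-\mathbb Ef)]|\le CA_L\sqrt{\mathrm{Var}f}.\qquad\square$$

### A.3 Proof of Theorem 2

**Part 1.** If $\mathrm{MSE}(w)\le D^2/4$, the triangle inequality gives
$$\frac1N\sum_i\big(\mathbb Ef_w(x_i)-g(x_i)\big)^2\ge\frac{D^2}4\qquad\text{for every affine }g. \tag{8}$$
Taking $g=\bar f$ from Theorem 1 yields $V\ge cA_L^{-2}$. Conditioning on $h^L$ and using Cauchy–Schwarz and Jensen's inequality gives
$$\mathrm{Var}f_w(x)\ge\kappa\,\mathbb E\sum_j(W^{L+1}_jh^L_j)^2\ge\frac\kappa d\big(\mathbb Ef_w(x)-b^{L+1}\big)^2 .$$
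Taking $g=b^{L+1}$ in (8) yields $V\ge c/d$.

**Part 2.** For every large $R$, we construct a network with
$$\text{width}\le C_2A_L(R)^2,\qquad\|w\|\le C_2R,\qquad \mathrm{MSE}\le CA_L(R)^{-2}. \tag{9}$$
This suffices. Given $R$ and $d$, apply (9) with the largest $R'$ such that $C_2R'\le R$ and $C_2A_L(R')^2\le d$, and give the unused units zero weights.

**Step 1: Groups and their cost.** A *group* of size $n$, gain $G$ and input $s$ consists of $n$ units with pre-activation $Gs$. Its output is the linear readout
$$\frac1{Gn}\sum_ju_j=\frac{\sigma(Gs)}G(1+\xi),$$
where $\xi$ is the mean of $\epsilon_j-1$ over the group. Our networks have the following properties.

- The number of groups is bounded, and each has size at most $2A_L^2$.
- Every group in layer $\ell$ has $G\sqrt n\asymp R^\ell$.
- Every input to a group, and the final output, is a fixed linear combination of the outputs of the preceding layer. In layer 1, it is a fixed linear function of $\tilde x=(1,x)$.

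The connection from a group $(n,G)$ to a group $(n',G')$ has $nn'$ weights of size $O(G'/(Gn))$. Its squared norm is $O(G'^2n'/(G^2n))=O(R^2)$. The first layer also contributes $O(R^2)$, and the output layer contributes $O(R^{-2L})$. So the width and norm bounds in (9) hold.

Let $\Lambda=1+\max\sqrt n\,|\xi|$, with the maximum over all groups. Hoeffding's inequality gives $\Pr(\Lambda>t)\le Ce^{-ct^2}$. We always have $|f|\le CR^{L+1}$, so the event $\Lambda>\log R$ contributes less than any fixed power of $1/R$ to the MSE. Since $\mathbb E\Lambda^{2L}\le C$, it remains to achieve
$$|f(x_i)-y_i|\le C\Lambda^L/A_L\qquad\text{whenever }\Lambda\le\log R. \tag{10}$$
We work on this event from now on.

**Step 2: Pools and wires.** Let $\eta=1/2$ for type 0, and $\eta=\rho/2$ otherwise. Fix an integer $q$ with $\eta(q-1)\ge a_L$. For type P, also require $(1-\rho)q\ge a_L$. There are coefficients $\alpha_1,\dots,\alpha_Q$ such that $\psi(s)=\sum_{r=1}^Q\alpha_r\sigma(rs)$ satisfies
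$$|\psi(s)-s|\le C|s|^q\quad(|s|\le1),\qquad\text{and, for type P,}\quad|\psi(-s)|\le Cs^{-q}\quad(s\ge1). \tag{11}$$
Indeed, impose $\sum_r\alpha_rr=1/\tau$ and $\sum_r\alpha_rr^k=0$ for $k=2,\dots,q-1$. For type P, impose the latter also for $k=-\gamma,\dots,-\gamma-q+1$. With $Q$ equal to the number of conditions, this is an invertible generalized Vandermonde system. The one-sided Taylor expansions at $0$ and the expansion at $-\infty$ then give (11).

A *pool* of size $n$, gain $G$ and input $s$ consists of $Q$ groups of that size and gain, with inputs $s,2s,\dots,Qs$. Its output $\Psi$ combines their outputs with the coefficients $\alpha_r$. Thus
$$\Big|\Psi-\frac{\psi(Gs)}G\Big|\le\frac{C\Lambda}{G\sqrt n}\max_r|\sigma(rGs)|. \tag{12}$$
By (11), (12) and $R^{-\eta(q-1)}\le1/A_L\le\sqrt{2/n}$,
$$|Gs|\le R^{-\eta}\quad\Longrightarrow\quad|\Psi-s|\le C\Lambda|s|/\sqrt n. \tag{13}$$

A *wire* in layer $\ell$ is a pool of size $\lceil A_L^2\rceil$ and gain $R^\ell/A_L$. The gain is at most $1/R$ if $\ell<L$, and it equals $\theta_L$ if $\ell=L$. We use wires in layer $L$ only for types P and E with $L\ge2$, where (2) applies. By (13), every wire we use reproduces a bounded input with error at most $C\Lambda/A_L$.

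We also need features that fit the data. For a continuous nonpolynomial $\sigma$, the functions $\sigma(v\cdot\tilde x)$ span a dense subspace of $C(K)$ for every compact $K$ [14]. Our $\sigma$ is nonlinear with bounded derivative, so it is not a polynomial. Taking $K=\{x_1,\dots,x_N\}$, we can fix $v_1,\dots,v_N$ such that the matrix $[\sigma(v_k\cdot\tilde x_i)]_{i,k}$ is invertible.

**Step 3: Averaging (type 0, or $L=1$).** Here $A_L=R^L$. Layers $1,\dots,L-1$ carry the coordinates of $\tilde x$ on wires. Layer $L$ has $N$ groups of gain $1$ and size $\lceil R^{2L}\rceil$, whose inputs are the inner products of $v_1,\dots,v_N$ with the transmitted vector. At $x_i$, their outputs are $\sigma(v_k\cdot\tilde x_i)+O(\Lambda/R^L)$. By invertibility, a fixed linear combination of them satisfies (10).

**Step 4: Cancellation (types P and E, $L\ge2$).** Let $\mathcal Y$ be the set of label values and $\Delta$ the smallest gap between them. Encode a label $y$ as $P(y)=(1,y,y^2)$. For $y\in\mathcal Y$, define two linear functionals of $U=(U_0,U_1,U_2)$:
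$$\chi_y^\pm(U)=-(U_2-2yU_1+y^2U_0)\pm\tfrac\Delta2(U_1-yU_0).$$
Since $\chi^\pm_y(P(y'))=-(y'-y)^2\pm\frac\Delta2(y'-y)$,
$$\chi_y^\pm(P(y))=0,\qquad\chi^\pm_y(P(y'))\le-\Delta^2/2\quad\text{for }y'\in\mathcal Y\setminus\{y\}. \tag{14}$$
The two functionals are linearly independent on the plane $U_0=0$. Let $e_y^\pm$ be the dual basis of that plane. Then
$$\Big|\delta-\sum_\pm\chi_y^\pm(\delta)\,e^\pm_y\Big|\le C|\delta_0|\qquad\text{for all }\delta\in\mathbb R^3. \tag{15}$$

Layer 1 has a wire carrying the constant $1$, and $N$ groups of gain $1$ and size $\lceil R^2\rceil$ with inputs $v_k\cdot\tilde x$. Let $U^1_0$ be the output of the wire. Let $U^1_1$ and $U^1_2$ be the linear combinations of the other outputs whose means at $x_i$ are $y_i$ and $y_i^2$ for every $i$.

Layer $\ell\ge2$ has three wires carrying $U^{\ell-1}$, with output $\hat U^{\ell-1}$. For each $y\in\mathcal Y$ and each sign, it also has a *gate*. This is a pool with input $\chi^\pm_y(U^{\ell-1})$, size $\lceil R^{2\ell}/m_\ell^2\rceil$ and gain $Bm_\ell$, where $B\ge1$ is a constant chosen below. Denote its output by $\Psi^\pm_y$, and set
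$$U^\ell=\hat U^{\ell-1}-\sum_{y\in\mathcal Y}\sum_\pm\Psi^\pm_y\,e^\pm_y,\qquad f=U^L_1 .$$
By (1), all groups have the properties listed in Step 1.

Fix the input $x_i$ and put $\delta^\ell=U^\ell-P(y_i)$. We claim that
$$|\delta^\ell_0|\le C\Lambda/A_L,\qquad|\delta^\ell|\le C\Lambda^\ell/A_\ell. \tag{16}$$
This holds for $\ell=1$. Assume it for $\ell-1$. Then $U^{\ell-1}$ is bounded, so the wires add an error of at most $C\Lambda/A_L$. The gates do not affect coordinate $0$, which proves the first bound. For the second, we treat the gates in two cases.

*Gates with $y=y_i$.* By (14), the input is $s=\chi^\pm_y(\delta^{\ell-1})$. By (2), $|Gs|\le C\Lambda^{\ell-1}\theta_\ell\le R^{-\eta}$ for large $R$. So (13) gives
$$|\Psi^\pm_y-\chi_y^\pm(\delta^{\ell-1})|\le C\Lambda\cdot\frac{\Lambda^{\ell-1}}{A_{\ell-1}}\cdot\frac{m_\ell}{R^\ell}=\frac{C\Lambda^\ell}{A_\ell}.$$

*Gates with $y\ne y_i$.* By (14), the input satisfies $s\le-\Delta^2/4$ for large $R$. We then have
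$$\max_r|\sigma(rGs)|\le C\theta_\ell,\qquad|\psi(Gs)|\le C/A_L .$$
For type P, the left sides are at most $Cm_\ell^{-\gamma}$ and $Cm_\ell^{-q}$, and we use (2) and $m_\ell\ge R^{1-\rho}$. For type E, both are at most $CR^{-c(B\Delta^2/4)^\nu}$. We choose $B$ so that this is at most $C/A_L$, and we note that $1/A_L\le\theta_\ell$. In either case, (12) gives
$$|\Psi^\pm_y|\le \frac C{A_L}+\frac{C\Lambda\theta_\ell}{R^\ell}\le\frac{C\Lambda}{A_\ell}.$$

Combining the wires and the two kinds of gates,
$$\delta^\ell=\delta^{\ell-1}-\sum_\pm\chi^\pm_{y_i}(\delta^{\ell-1})\,e^\pm_{y_i}+O(\Lambda^\ell/A_\ell).$$
By (15), the first two terms together have norm at most $C|\delta_0^{\ell-1}|\le C\Lambda/A_L$. This proves (16), and the case $\ell=L$ gives (10). $\square$

### A.4 Proof of Theorem 3

Part 2 of Theorem 2 with $R=R_\lambda$ gives $\inf J\le C(d^{-1}+V_\lambda)$. An optimized $w$ therefore satisfies
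$$V(w)\le\mathrm{MSE}(w)\le J(w)\le C(d^{-1}+V_\lambda). \tag{17}$$
For large $d_0$ and small $\lambda_0$, the right side is at most $D^2/4$. Part 1 of Theorem 2, with $R=\max(R_0,\|w\|)$, then gives $V(w)\ge c/d$. This suffices when $d^{-1}>V_\lambda$.

When $d^{-1}\le V_\lambda$, (17) gives $\|w\|^2\le CV_\lambda/\lambda=CR_\lambda^2$. Part 1 now gives $V(w)\ge cA_L(CR_\lambda)^{-2}\ge cV_\lambda$. $\square$

### A.5 Proof of Theorem 4

Work in the $L^2$ space of the noise and an independent uniform index $i$. Let $Y=y_i$, and let $H_\ell$ be the span of $1$ and the coordinates of $u^\ell(x_i)$. Then $E_\ell$ is the squared distance from $Y$ to $H_\ell$.

Let $\phi$ be the residual of $Y$ after projection onto $H_{\ell-1}$, so that $\|\phi\|_2^2=\langle\phi,Y\rangle=E_{\ell-1}$. For each unit $j$ of layer $\ell$,
$$|\langle\phi,h_j\rangle|\le C\min(1,\|z_j\|_\infty)\,\|\phi\|_2\|h_j\|_2. \tag{18}$$
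If $\|z_j\|_\infty>1$, this is Cauchy–Schwarz. Otherwise, use $\langle\phi,z_j\rangle=0$ and $|h_j-\tau z_j|\le Cz_j^2\le C\|z_j\|_\infty|h_j|$.

Omitting units with $\|h_j\|_2=0$, set
$$\phi'=\phi-\frac1\kappa\sum_j\frac{\langle\phi,h_j\rangle}{\|h_j\|_2^2}\,h_j(\epsilon^\ell_j-1).$$
By independence of the noise, $\phi'\perp H_\ell$ and $\langle\phi',Y\rangle=E_{\ell-1}$. The terms of $\phi'$ are mutually orthogonal, so (18) gives $\|\phi'\|_2^2\le(1+Cn_\ell)E_{\ell-1}$. Since $\langle\phi',Y\rangle^2\le\|\phi'\|_2^2E_\ell$, we obtain $E_{\ell-1}\le(1+Cn_\ell)E_\ell$.

Now let $\sigma$ have type E, let $d\ge1/V_\lambda$, and let $w$ be optimized. Write $R=R_\lambda$. By (17), $\|w\|\le CR$ and $E_L\le\mathrm{MSE}(w)\le R^{-L(L+1)+o(1)}$. By (4), $n_\ell\le CR^{2\ell}$. On the other hand,
$$\prod_{\ell=1}^L(1+Cn_\ell)\ge\frac{D^2}{E_L}\ge R^{L(L+1)-o(1)} .$$
Because $\sum_\ell2\ell=L(L+1)$, this forces $n_\ell=R^{2\ell+o(1)}$ for every $\ell$. Furthermore,
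$$E_\ell\le E_L\prod_{k>\ell}(1+Cn_k)\le R^{-\ell(\ell+1)+o(1)} .$$

In particular, $E_\ell\le D^2/4$ for small $\lambda$, so the best probe of layer $\ell$ satisfies (8). The first $\ell$ layers followed by this probe form a network with $\ell$ hidden layers. Theorem 1 places no restriction on the output layer, so the training-set variance of the probe is at least $cA_\ell(CR)^{-2}=R^{-\ell(\ell+1)+o(1)}$. This variance is at most $E_\ell$, which proves both remaining claims. $\square$
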